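# Sharp Conditions for a Convex Functional of Measures to Be the Plastic Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchitté and Valadier computed the lower semi-continuous hull $\bar F$, on a space of measures, of the energy of a non-homogeneous plastic body. We ask when $\bar F(Eu)$ is the relaxed energy of smooth displacements, and when it is in duality with the square integrable admissible stresses. The elastic energy is quadratic. The yield set is a cylinder with a continuous compact section and an axis $V(x)$ of constant dimension. In the plane, both properties hold if $V$ is Hölder continuous with exponent $2/3$ when $\dim V=1$, and $4/5$ when $\dim V=2$. Both can fail for every smaller exponent. In three or more dimensions they can fail for a real analytic $V$.

## INTRODUCTION

The energy of a displacement $v$ of a perfectly plastic body $\Omega\subset\mathbb R^N$ is

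$$I_f(Ev)=\int_\Omega f(x,Ev)\,dx,\qquad f(x,\cdot)=[\psi(x,\cdot)+\delta(\cdot\,|\,B(x))]^* .$$

Here $Ev$ is the symmetric gradient, $\psi$ is the complementary elastic energy, and $B(x)$ is the convex set of admissible stresses. Bouchitté and Valadier [4, Theorems 4 and 4′, Example 5] proved that the weak\* lower semi-continuous hull of $I_f$ on the bounded measures is

$$\begin{aligned}\bar F(\lambda)&=\int_\Omega f\Big(x,\frac{d\lambda_a}{dx}\Big)dx+\int_\Omega h(x,d\lambda_s)\\&=\sup\Big\{\langle\lambda,\varphi\rangle-\int_\Omega\psi(x,\varphi)\,dx\ \Big|\ \varphi\in\mathcal C_c,\ \varphi(x)\in B(x)\ \ \forall x\Big\},\end{aligned}\tag{0.1}$$

where $h(x,\cdot)$ is the support function of $B(x)$. They ask only that $B$ be l.s.c., contain $0$, and have the same continuous selectors "almost everywhere" as "everywhere". Their hull is taken among all tensor fields, whether or not these are strains, and their test stresses are continuous. This suggests two improvements.

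**FIRST QUESTION.** For a displacement $u$ of bounded deformation, is $\bar F(Eu)$ equal to the relaxed energy

$$\mathcal R(u)=\inf\{\liminf I_f(Ev_n)\mid v_n\in\mathcal C^\infty(\Omega),\ v_n\to u\text{ in }L^1\}\,?$$

**SECOND QUESTION.** The stresses produced by equilibrium problems are a priori only square integrable. Can they be admitted in (0.1)? That is, does $\bar F(Eu)$ equal

$$\mathcal S(u)=\sup\Big\{-\int_\Omega u\cdot\operatorname{div}\sigma\,dx-\int_\Omega\psi(x,\sigma)\,dx\Big\},$$

where $\sigma\in L^2$ has compact support, $\operatorname{div}\sigma\in L^\infty$, and $\sigma(x)\in B(x)$ a.e.?

We treat a quadratic $\psi$ and cylinders $B(x)=K(x)+V(x)$, where $K$ is continuous with compact values and $V(x)$ is a subspace of constant dimension $d$. The usual axis, singled out in [4], is $V=\mathbb RI$. A variable axis occurs when the material is reinforced by curved fibres which never yield (Mulhern, Rogers, and Spencer [14]). The two questions have the same answer.

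* For $N=2$ and $d=1$, the answer is yes for every axis of class $\mathcal C^{0,\alpha}$ if and only if $\alpha\ge 2/3$.
* For $N=2$ and $d=2$, it is yes for every axis of class $\mathcal C^{0,\alpha}$ if and only if $\alpha\ge 4/5$.
* For $N\ge3$ and $d=N(N-1)/2$, it is no for some real analytic axis.

In the counterexamples $\bar F(Eu)$ is finite while $\mathcal R(u)=\mathcal S(u)=+\infty$. Moreover, $\bar F$ predicts plastic collapse under a load which an admissible stress can carry.

When $V=\mathbb RI$ and $B$ is constant, duality and relaxation are treated by Kohn and Temam [12], Temam [16], and Mora [13]. Non-homogeneous bodies with this fixed axis were studied by Francfort and Giacomini [6], Solombrino [15], and Jesenko and Schmidt [8]. Babadjian and Llerena [1] allow a general convex set independent of $x$. For integrands with linear growth and irregular dependence on $x$, the relaxation of gradient functionals is described by Bouchitté and Dal Maso [3]. We know of no sharp result for a variable axis.

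A gap of the kind found here is a Lavrentiev phenomenon; see Zhikov [17], Esposito, Leonetti, and Mingione [5], and Balci, Diening, and Surnachev [2]. The general criterion which excludes it for vector-valued maps (see Koch, Ruf, and Schäffner [11]) compares $f(x,z)$ with $f(y,z)$ for $|z|\le|x-y|^{-N}$. For our integrands this amounts, roughly, to a Hölder exponent $N/2$. It thus requires a Lipschitz axis in the plane and a constant axis in space.

To go below exponent $1$ we use the differential constraints to limit the concentration of strains ($d=2$) and of stresses ($d=1$). The main step is Theorem 3 of Section 3. It rests on a conservation law whose flux is positive on positive frequencies. This use of a monotone multiplier is borrowed from local smoothing estimates (Kato [9]), and the resulting bound is akin to those of Koch, Tataru, and Zworski [10] for quasimodes. Section 4 contains the positive result. The examples of Section 5 follow Zhikov's principle of pairing a singular competitor with a singular divergence-free field.

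Yield sets which are not cylinders, and the relaxation of boundary conditions, are not considered.

## 1. NOTATIONS

The set $\Omega\subset\mathbb R^N$ is open and bounded. The space of symmetric matrices is $\mathbb M$, with scalar product $\sigma:z$, and $a\odot b$ is the symmetrized tensor product. The space $BD(\Omega)$ consists of the $u\in L^1$ such that $Eu$ is a bounded measure. When $N=2$ it is contained in $L^2_{\rm loc}$ [16, Chap. II]. For a measure, $\|\cdot\|_1$ is the total variation. The Hölder seminorm is $[\,\cdot\,]_\alpha$.

We denote by $P(x)$ the orthogonal projector of $\mathbb M$ onto $V(x)$, and set $Q=\mathrm{Id}-P$. Regularity of $V$ means regularity of $P$. We assume:

**(H1)** $B(x)=K(x)+V(x)$. The projector $P$ is continuous on $\bar\Omega$ and has constant rank $d$. The multifunction $K$ is Hausdorff continuous on $\bar\Omega$, and its values are compact convex sets containing a fixed ball $\{|\sigma|\le r_0\}$.

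**(H2)** $\psi(x,\cdot)$ is a quadratic form, measurable in $x$, with $C^{-1}|\sigma|^2\le\psi(x,\sigma)\le C|\sigma|^2$.

Then $B$ is l.s.c. with closed graph, so (0.1) holds. Let $H(x,\cdot)$ be the support function of $K(x)$. We have $h(x,\cdot)=H(x,\cdot)$ on $V(x)^\perp$ and $h(x,\cdot)=+\infty$ elsewhere. Also

$$f(x,z)=\min\{\psi^*(x,e)+H(x,p)\mid z=e+p,\ P(x)p=0\}.\tag{1.1}$$

On $\mathbb R^2$, $\rho_\varepsilon$ is a standard even non-negative mollifier supported in the disc of radius $\varepsilon\le1$. We write $A_RG(x)$ for the mean of $|G|$ over the disc with centre $x$ and radius $R$. The spectrum of a function is the support of its Fourier transform. We fix a Littlewood–Paley decomposition $\mathrm{Id}=\sum_{j\ge0}\Delta_j$. For $j\ge1$ the kernel of $\Delta_j$ is $2^{2j}k(2^j\cdot)$, where $k$ is a Schwartz function with spectrum in $\{1/2\le|\xi|\le2\}$.

## 2. PRELIMINARY RESULTS

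**2.1.** The three functionals are always ordered.

**Proposition 1.** *Under (H1) and (H2), $\bar F(Eu)\le\mathcal S(u)\le\mathcal R(u)$ for every $u\in BD(\Omega)$.*

*Proof.* Let $\varphi\in\mathcal C_c$ be a selector of $B$. Every field within uniform distance $\varepsilon r_0$ of $(1-\varepsilon)\varphi$ is also a selector. Hence smooth selectors suffice in (0.1), which gives the first inequality.

If $\sigma$ is admissible for $\mathcal S$ and $v$ is smooth, then

$$-\int v\cdot\operatorname{div}\sigma-\int\psi(x,\sigma)=\int[\sigma:Ev-\psi(x,\sigma)]\le I_f(Ev).$$

The left side is continuous in $v\in L^1$, which gives the second inequality. ∎

**2.2.** All the counterexamples come from the following criterion.

**Proposition 2.** *Assume (H1), (H2), and $0\in\Omega$. Let $\sigma\in L^2(\Omega;\mathbb M)$ be continuous off $0$, with $Q\sigma=0$ and $\operatorname{div}\sigma=0$ in $\Omega$. Let $u\in W^{1,1}(\Omega;\mathbb R^N)$ be smooth off $0$, with $PEu=0$. Then the flux*

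$$\Lambda=-\int_\Omega\sigma u\cdot\nabla\eta\,dx$$

*is the same for all $\eta\in\mathcal C_c^\infty(\Omega)$ equal to $1$ near $0$. If $\Lambda>0$, then:*

1. *$\bar F(Eu)<\infty$ and $\mathcal S(u)=\mathcal R(u)=+\infty$;*
2. *there is a bounded load $g$ with compact support such that*

$$\inf_{v\in BD}\Big[\bar F(Ev)-\int g\cdot v\Big]=-\infty<\inf_{v\in\mathcal C^\infty}\Big[I_f(Ev)-\int g\cdot v\Big].$$

*Proof.* Off the origin, $\operatorname{div}(\sigma u)=\sigma:Eu=0$. So $\Lambda$ does not depend on $\eta$.

(1) By (1.1), $\bar F(sEu)\le Cs\|Eu\|_1$ for $s\ge0$. For $t>0$ the stress $t\eta\sigma$ takes its values in $V(x)\subset B(x)$, and its divergence $t\sigma\nabla\eta$ is bounded. Therefore

$$\mathcal S(u)\ge t\Lambda-Ct^2\|\eta\sigma\|_2^2 .$$

Shrink the support of $\eta$, keeping $0\le\eta\le1$, and then let $t\to\infty$.

(2) Fix $\eta$ and take $g=-t\sigma\nabla\eta$ with $t\Lambda>C\|Eu\|_1$. The choice $v=su$, $s\to\infty$, shows that the first infimum is $-\infty$. By the proof of Proposition 1, the second is at least $-\int\psi(x,t\eta\sigma)$. ∎

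**2.3.** We collect three elementary tools on $\mathbb R^2$. A point is written $(t,y)$, and $\tau\in\,]0,1]$ is a parameter on which the constants do not depend.

*(a) Bounded spectrum.* If the spectrum of $G$ lies in a fixed disc, then $G$ is its own convolution with a fixed Schwartz function. Hence, for $1\le r\le\infty$ and $R>0$,

$$\|\nabla G\|_r\le C\|G\|_r,\quad\|A_R\nabla G\|_r\le C\|A_RG\|_r,\quad\|G\|_\infty\le C\|A_1G\|_\infty\le C\|G\|_r.\tag{2.1}$$

*(b) Smoothing of coefficients.* Fix $s_0>0$ and a real Schwartz function $k_0$ with integral $1$ and spectrum in $\{|\xi|\le s_0\}$. If $a$ is real and bounded and $[a]_\alpha\le C\tau$, set $a^\flat=k_0*a$. Then $|a-a^\flat|+|\nabla a^\flat|\le C\tau$. For every fixed Schwartz function $k$,

$$\|k*(ag)-a^\flat\,(k*g)\|_r\le C\tau\|g\|_r ,\tag{2.2}$$

because $|a(x')-a^\flat(x)|\le C\tau(1+|x-x'|^\alpha)$. For $r=1$, $g$ may be a measure.

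*(c) Tubes.* Let $c$ be real, smooth and bounded, with $|\nabla c|\le C\tau$, and put $X=\partial_t+c\,\partial_y$. Let $I$ be a vertical segment of length $2R$. Let $T$ be the tube swept out from $I$ by the trajectories of $X$ during a time $L\le2/\tau$. The Jacobian of the flow lies between $C^{-1}$ and $C$, so $|T|\le CLR$. Integration along each trajectory gives, for $W$ of class $\mathcal C^1$,

$$\frac1{2R}\int_I|W|\,dy\le\frac C{LR}\int_T|W|+\frac CR\int_T|XW|.\tag{2.3}$$

A bound for the left side which holds for all $I$ also bounds $\|A_RW\|_\infty$, up to a constant.

## 3. TWO ESTIMATES IN THE PLANE

Set $\alpha_1=2/3$ and $\alpha_2=4/5$. In this section $V$ is defined on all of $\mathbb R^2$, $d\in\{1,2\}$, and we assume:

**(H3)** There is a bounded field $M:\mathbb R^2\to\mathbb M$ with $[M]_{\alpha_d}<\infty$, which spans $V$ if $d=1$ and $V^\perp$ if $d=2$. There are independent unit vectors $\nu_1,\nu_2$ such that $\inf_x|M(x)\nu_i\cdot\nu_i|>0$.

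In particular $[P]_{\alpha_d}<\infty$. Constants may depend on $M$ and the $\nu_i$.

**Theorem 3.** *Assume (H3) with $d=2$. If $u\in BD(\mathbb R^2)$ has compact support and $PEu\in L^2$, then for $0<\varepsilon\le1$*

$$\|P(\rho_\varepsilon*Eu)\|_2\le C\big(\|Eu\|_1+\|PEu\|_2\big).$$

**Commentary.** For an arbitrary measure in place of $Eu$, the direct estimate loses a factor $\varepsilon^{-1/5}$. The system $PEu=0$ is elliptic, parabolic or hyperbolic according to the sign of $\det M$. No assumption is made on the set where its type changes.

*Proof.* (1) *Reduction to frequency one.* Suppose $\|Eu\|_1+\|PEu\|_2\le1$. We shall prove that

$$\|A_\varepsilon\Delta_jEu\|_2\le C\,2^{4j/5}(1+2^j\varepsilon)^{-1/6}.\tag{3.1}$$

Lemma A1 then gives

$$\|P(\rho_\varepsilon*Eu)-\rho_\varepsilon*(PEu)\|_2\le C\sum_j\min\{(2^j\varepsilon)^{4/5},(2^j\varepsilon)^{-1/6}\}\le C,$$

and the theorem follows.

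The case $j=0$ of (3.1) is clear, so let $j\ge1$. For a small $s_0>0$, a partition of unity splits $k$ into four complex Schwartz functions, each with spectrum in one of the sets $\{|\xi|\le2,\ \pm\xi\cdot\nu_i\ge3s_0\}$. We treat one of them and call it $k$ again. Choose orthonormal coordinates $(t,y)$ with the $y$ axis along $\pm\nu_i$. Dividing $M$ by $M_{22}$, we may suppose $M_{22}=1$.

Replace $u$ by $2^{-j}u(2^{-j}\cdot)$, and $M,P$ by $M(2^{-j}\cdot),P(2^{-j}\cdot)$. With $\tau=2^{-4j/5}$ we now have

$$\|Eu\|_1\le1,\qquad\|PEu\|_2\le\tau^{5/4},\qquad[M]_{4/5}\le C\tau .$$

The function $v=k*u$ is a Schwartz function. On the spectrum of $k$ we have $\xi_2\ge3s_0$, so there $\hat u$ is obtained from $\widehat{Eu}$ by a smooth multiplier. Hence $\|v\|_1\le C$. By (2.1) and scaling, (3.1) follows from

$$\|A_Rv\|_2\le C\tau^{1/4}(1+R)^{-1/6},\qquad R>0.\tag{3.2}$$

(2) *A first order system.* Call *remainder* a sum $r'+r''$ of functions with spectra in a fixed disc such that $\|r'\|_1\le C\tau$ and $\|r''\|_2\le C\tau^{5/4}$. By (2.1), derivatives of remainders are remainders.

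The measures $(Eu)_{12}-M_{12}(Eu)_{22}$ and $(Eu)_{11}-M_{11}(Eu)_{22}$ depend only on $PEu$. They are therefore functions with $L^2$ norm at most $C\tau^{5/4}$. Put $c=-M_{12}^\flat$. By (2.2) with $r=1$,

$$g_1=\partial_yv_1+\partial_tv_2+2c\,\partial_yv_2\qquad\text{and}\qquad g_2=\partial_tv_1-M_{11}^\flat\,\partial_yv_2$$

are remainders. Set

$$U=v_1+cv_2,\qquad W=v_2,\qquad X=\partial_t+c\,\partial_y,\qquad b=M_{11}^\flat-c^2 .$$

Then

$$XW+U_y=r_1,\qquad XU-bW_y=r_2,\tag{3.3}$$

where $r_1=g_1+c_yW$ and $r_2=g_2+cg_1+(Xc)W$ are remainders.

The functions $U$ and $W$ are Schwartz functions with $L^1$ norms at most $C$. Their spectra lie in a fixed bounded subset of $\{\xi_2\ge2s_0\}$. Put

$$Z=\|U\|_\infty+\|W\|_\infty,\qquad\Phi=\tau Z+\tau^{3/2}.$$

By (2.1), $Z$ and $\Phi$ are at most $C$. Moreover $U$ and $W_y$ have $L^\infty$ norms at most $CZ$ and $L^2$ norms at most $CZ^{1/2}$.

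(3) *The flux estimate.* Let $D=\operatorname{Im}(\bar UW_y)$ and $J=\operatorname{Im}(\bar UU_y)$. Since $b$ is real, it disappears from the following consequence of (3.3):

$$\partial_tD+\partial_y(cD+J)=\operatorname{Im}\big(\bar r_2W_y+\bar U\,\partial_yr_1\big).\tag{3.4}$$

The right side has $L^1$ norm at most $C(\tau Z+\tau^{5/4}Z^{1/2})\le C\Phi$. Also $\|D\|_1\le CZ$.

Let $y=\gamma(t)$ be any trajectory of $X$. Let $\chi$ be a real even Schwartz function on $\mathbb R$, with $\chi(0)=1$ and spectrum in $[-s_0,s_0]$. The weight $m(t,y)=\int_0^{y-\gamma(t)}\chi^2$ is bounded, and

$$|Xm|=\chi^2(y-\gamma)\,|c(t,y)-c(t,\gamma)|\le C\tau .$$

Multiplying (3.4) by $m$ and integrating by parts, we obtain

$$\iint\chi^2(y-\gamma(t))\,J\,dy\,dt\le C\Phi .$$

For fixed $t$, the function $G(y)=\chi(y-\gamma(t))U(t,y)$ has spectrum in $[s_0,C]$. By Plancherel's theorem,

$$\int\chi^2J\,dy=\operatorname{Im}\int\bar GG'\,dy\ge s_0\|G\|_2^2\ge C^{-1}\big(|G(\gamma)|^2+|G'(\gamma)|^2\big).$$

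Since $\chi(0)=1$ and $\chi'(0)=0$, it follows that

$$\int_{\mathbb R}\big(|U|^2+|U_y|^2\big)(t,\gamma(t))\,dt\le C\Phi$$

along every trajectory. Thus every tube $T$ of 2.3(c) satisfies

$$\int_T\big(|U|^2+|U_y|^2\big)\le CR\,\Phi .\tag{3.5}$$

(4) *Conclusion.* Each unit disc lies in a tube with $L=2$ and $R\le C$. So (3.5) and (2.1) give

$$\|U\|_\infty\le C\Phi^{1/2}.\tag{3.6}$$

Now let $R\ge1$ and $L\le1/\tau$. Write $XW=r_1'+(r_1''-U_y)$. The first term has $L^1$ norm at most $C\tau\le C/L$. The square of the second has integral at most $CR\Phi$ over $T$. Hence (2.3) yields

$$\|A_RW\|_\infty\le C\Big(\frac1{LR}+(L\Phi)^{1/2}\Big).$$

The choice $L=\Phi^{-1/3}R^{-2/3}\le\tau^{-1/2}$ is allowed, and gives

$$\|A_RW\|_\infty\le C(\Phi/R)^{1/3}.\tag{3.7}$$

Taking $R=1$ and using (2.1) and (3.6), we get $Z\le C\Phi^{1/3}$, that is,

$$Z^3\le C(\tau Z+\tau^{3/2}).$$

Therefore $Z\le C\tau^{1/2}$ and $\Phi\le C\tau^{3/2}$.

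By (3.6) and $\|U\|_1\le C$, we have $A_RU\le C\min\{\tau^{3/4},R^{-2}\}\le C\tau^{1/2}R^{-2/3}$. Use this and (3.7) for $R\ge1$, and the bound on $Z$ for $R\le1$. The result is

$$\|A_Rv\|_\infty\le C\tau^{1/2}(1+R)^{-1/3}.$$

Since $\|A_Rv\|_1\le C$, (3.2) follows. ∎

**Theorem 4.** *Assume (H3) with $d=1$. Let $\sigma\in L^2(\mathbb R^2;\mathbb M)$ satisfy $Q\sigma=0$ and $\operatorname{div}(\sigma+G)=g$, where $G\in L^\infty$ and $g\in L^2$. Then for $\varepsilon,\theta\in\,]0,1]$*

$$\|Q(\rho_\varepsilon*\sigma)\|_\infty\le C\theta^{-1/2}\big(\|\sigma\|_2+\varepsilon^{1/3}\|g\|_2\big)+C\theta\|G\|_\infty .$$

*Proof.* Put $n_j=\|\sigma\|_2+2^{-j/3}\|g\|_2$ and $\Gamma=\|G\|_\infty$. It is enough to prove

$$\|A_\varepsilon\Delta_j\sigma\|_\infty\le C\,2^{2j/3}(1+2^j\varepsilon)^{-1/3}\big(\theta^{-1/2}n_j+\theta\Gamma\big).\tag{3.8}$$

Indeed $Q(\rho_\varepsilon*\sigma)=\rho_\varepsilon*(P\sigma)-P(\rho_\varepsilon*\sigma)$, so Lemma A1 applies. The resulting weights $\omega_j=\min\{(2^j\varepsilon)^{2/3},(2^j\varepsilon)^{-1/3}\}$ satisfy $\sum\omega_j\le C$ and $\sum2^{-j/3}\omega_j\le C\varepsilon^{1/3}$.

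The case $j=0$ is clear, so let $j\ge1$. Take the $t$ axis along $\nu_1$ and normalize $M_{11}=1$, so that $\sigma=\sigma_{11}M$. Replace $\sigma$ by $2^{-j}\sigma(2^{-j}\cdot)$, and rescale $G$, $g$, $M$ accordingly. With $\tau=2^{-2j/3}$ the new data satisfy

$$\|\sigma\|_2\le n_j,\qquad\|g\|_2\le\tau n_j,\qquad\|G\|_\infty=\tau^{3/2}\Gamma,\qquad[M]_{2/3}\le C\tau .$$

Let $W=k*\sigma_{11}$ and $X=\partial_t+M_{12}^\flat\,\partial_y$. Convolve the first equilibrium equation with $k$, and apply (2.2) to the kernel $\partial_yk$. This shows that $XW$ is the sum of a function with $L^2$ norm at most $C\tau n_j$ and a function bounded by $C\tau^{3/2}\Gamma$.

For $R\ge1$ and $L\le1/\tau$, (2.3) and the Cauchy–Schwarz inequality give

$$\|A_RW\|_\infty\le C\big((LR)^{-1/2}n_j+L\tau^{3/2}\Gamma\big).$$

With $L=\theta\tau^{-1}R^{-1/3}$ the right side becomes $C\tau^{1/2}R^{-1/3}(\theta^{-1/2}n_j+\theta\Gamma)$.

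By (2.2), $\|k*\sigma-MW\|_2\le C\tau n_j$. So the same bound holds for $A_R(k*\sigma)$. For $R\le1$ we use the case $R=1$ and (2.1). Scaling back gives (3.8). ∎

## 4. DESCRIPTION OF $\mathcal R$ AND $\mathcal S$

**Theorem 5.** *Let $N=2$ and $d\in\{1,2\}$, and assume (H1) and (H2). Suppose that $P$ is locally Hölder continuous in $\Omega$, with exponent $2/3$ if $d=1$ and $4/5$ if $d=2$. Then for every $u\in BD(\Omega)$*

$$\mathcal R(u)=\mathcal S(u)=\bar F(Eu).$$

**Remark.** No modulus of continuity is required of $K$, and no regularity of $\partial\Omega$. The elastic coefficients are only measurable.

*Proof.* By Proposition 1 it suffices to show that $\mathcal R(u)\le\bar F(Eu)$ when the right side is finite.

(1) *Localization.* The minimizer in (1.1) is unique, hence measurable. So $Eu=e+p$, where $e\in L^2$, $p$ is a bounded measure with $Pp=0$, and

$$\bar F(Eu)=\int\psi^*(x,e)\,dx+\int H(x,dp).$$

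A non-zero quadratic form on $\mathbb R^2$ vanishes in at most two directions. Hence every sufficiently small disc $D$ about a point of $\Omega$ has the following property: the composition of $V$ with the nearest point projection onto $\bar D$ satisfies (H3).

Cover $\Omega$ by a locally finite family $(D_i)_{i\ge1}$ of such discs. Let $(\eta_i)$ be a smooth non-negative partition of unity with $\eta_i\in\mathcal C_c^\infty(D_i)$. Put

$$u_i=\eta_iu,\qquad e_i=\eta_ie+u\odot\nabla\eta_i,\qquad p_i=\eta_ip .$$

Then $Eu_i=e_i+p_i$ and $\sum e_i=e$. Also $e_i\in L^2$, because $u\in L^2_{\rm loc}$.

(2) *Correction of the mollified strain.* Fix $i$ and $\theta\in\,]0,1]$. We claim that for small $\varepsilon$ there are $w_\varepsilon\in\mathcal C_c^\infty(D_i;\mathbb R^2)$ such that

$$w_\varepsilon\to0\ \text{ in }L^2,\qquad\|Ew_\varepsilon\|_1\le C_i\theta,\qquad\sup_\varepsilon\|P(\rho_\varepsilon*p_i-Ew_\varepsilon)\|_2<\infty,\tag{4.1}$$

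where $C_i$ does not depend on $\theta$ or $\varepsilon$.

If $d=2$, take $w_\varepsilon=0$ and apply Theorem 3 to $u_i$.

If $d=1$, consider the triples $(a_1,a_2,a_3)\in L^2\times L^1\times L^2$ on $D_i$, with values in $V(x)\times\mathbb M\times\mathbb R^2$, normed by

$$\theta^{1/2}\|a_1\|_2+\theta^{-1}\|a_2\|_1+\theta^{1/2}\varepsilon^{-1/3}\|a_3\|_2 .$$

We bound the distance from $(P(\rho_\varepsilon*p_i),0,0)$ to the subspace $\{(PEw,Ew,w)\mid w\in\mathcal C_c^\infty(D_i)\}$. By the Hahn–Banach theorem, it is the supremum of $\int\sigma:(\rho_\varepsilon*p_i)$ over the triples $(\sigma,G,g)$ such that $Q\sigma=0$, $\operatorname{div}(\sigma+G)=g$ in $D_i$, and

$$\|\sigma\|_2\le\theta^{1/2},\qquad\|G\|_\infty\le\theta^{-1},\qquad\|g\|_2\le\theta^{1/2}\varepsilon^{-1/3}.$$

Fix $\zeta\in\mathcal C_c^\infty(D_i;[0,1])$ equal to $1$ near $\operatorname{supp}\eta_i$. On $\mathbb R^2$,

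$$\operatorname{div}(\zeta\sigma+\zeta G)=\zeta g+(\sigma+G)\nabla\zeta .$$

For $\varepsilon$ small, depending only on $\theta$ and $\zeta$, the right side has $L^2$ norm at most $2\theta^{1/2}\varepsilon^{-1/3}$. Since $p_i=Qp_i$, Theorem 4 gives, for small $\varepsilon$,

$$\int\sigma:(\rho_\varepsilon*p_i)\,dx=\int Q\big(\rho_\varepsilon*(\zeta\sigma)\big):dp_i\le C\|p_i\|_1 .$$

The distance is thus bounded independently of $\theta$ and $\varepsilon$. This proves (4.1).

(3) *Convex combinations.* Put $q_\varepsilon=\rho_\varepsilon*p_i-Ew_\varepsilon$ and $v_\varepsilon=\rho_\varepsilon*u_i-w_\varepsilon$. Then $v_\varepsilon\to u_i$ in $L^1$, and

$$Ev_\varepsilon=(\rho_\varepsilon*e_i+Pq_\varepsilon)+Qq_\varepsilon .$$

By (4.1), $q_\varepsilon\to p_i$ weakly\* as measures. So $Pq_\varepsilon\to Pp_i=0$ weakly\*, and also weakly in $L^2$, since it is bounded there.

The function $H(x,Q(x)z)$ is sublinear in $z$, and uniformly continuous for $|z|\le1$. Jensen's inequality and (4.1) therefore give

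$$\limsup_{\varepsilon\to0}\int H(x,Qq_\varepsilon)\,dx\le\int\eta_i\,H(x,dp)+CC_i\theta .$$

Let $\beta>0$. Choose $\theta$ small, and apply Mazur's lemma along a sequence $\varepsilon\to0$. We obtain $v_i\in\mathcal C_c^\infty(D_i)$ with $Ev_i=e_i'+p_i'$, $Pp_i'=0$, and

$$\|v_i-u_i\|_1+\|e_i'-e_i\|_2\le2^{-i}\beta,\qquad\int H(x,p_i')\,dx\le\int\eta_i\,H(x,dp)+2^{-i}\beta .$$

(4) *Gluing.* The locally finite sum $v=\sum v_i$ is smooth, and $\|v-u\|_1\le\beta$. The field $e'=\sum e_i'$ satisfies $\|e'-e\|_2\le\beta$. By (1.1) and the sublinearity of $H$,

$$I_f(Ev)\le\int\psi^*(x,e')\,dx+\int H(x,dp)+\beta .$$

The right side tends to $\bar F(Eu)$ as $\beta\to0$. ∎

## 5. EXAMPLES

**Theorem 6.** *Let $\Omega$ be the unit ball of $\mathbb R^N$. In each of the following cases there is an axis $V$ with the stated properties, and a displacement $u\in W^{1,1}$, for which both conclusions of Proposition 2 hold, whatever $K$ and $\psi$ satisfying (H1) and (H2):*

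1. *$N=2$, $d=1$, and $P\in\mathcal C^{0,\alpha}(\bar\Omega)$, for any given $0<\alpha<2/3$;*
2. *$N=2$, $d=2$, and $P\in\mathcal C^{0,\alpha}(\bar\Omega)$, for any given $0<\alpha<4/5$;*
3. *$N\ge3$, $d=N(N-1)/2$, and $P$ is real analytic on $\mathbb R^N$.*

*In cases 1 and 2, $P$ is smooth off the origin.*

The three cases are proved in Examples 1, 2 and 3.

In the plane we use the dilations $(x_1,x_2)\mapsto(r^\kappa x_1,rx_2)$, where $0<\kappa<1$, and the gauge $\varrho=|x_1|^{1/\kappa}+|x_2|$. A function *has degree* $s$ if it is smooth off $0$ and is multiplied by $r^s$ under these dilations. The derivative $\partial_1$ lowers the degree by $\kappa$, and $\partial_2$ lowers it by $1$. The power $\varrho^s$ is integrable near $0$ when $s>-1-\kappa$.

Subscripts on scalar functions denote derivatives. The stresses are given by an Airy function:

$$\sigma=\begin{pmatrix}\phi_{22}&-\phi_{12}\\-\phi_{12}&\phi_{11}\end{pmatrix}.\tag{5.1}$$

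If $\phi$ is smooth off $0$ and $|D^2\phi|\le C\varrho^{s-2}$ with $s>(3-\kappa)/2$, then $\phi\in W^{2,2}(\Omega)$. Hence $\sigma\in L^2$ and $\operatorname{div}\sigma=0$ in $\Omega$.

**Example 1** ($d=1$). Put $\kappa=1-\alpha$. Since $\kappa>1/3$, we can choose $s$ with

$$\frac{3-\kappa}2<s<1+\kappa .$$

Both $s$ and $q=s+\alpha$ lie in $]1,2[$. Let $\phi^0$ be given by Lemma A2(2). Put $\phi=\phi^0+|x|^q$, and define $\sigma$ by (5.1).

In $\Omega$ we have $\varrho\le2|x|$, and $|x|^q$ is convex. Therefore

$$C^{-1}\varrho^{s-2}\le\phi_{22}\le C\varrho^{s-2},\qquad|\phi_{12}|+|\phi_{11}|\le C\varrho^{s-2+\alpha}.$$

One more derivative multiplies the upper bounds by at most $C/\varrho$. By Lemma A2(1), the field $M=\sigma/\phi_{22}$, with $M(0)=e_1\otimes e_1$, belongs to $\mathcal C^{0,\alpha}(\bar\Omega)$. We take $V=\mathbb RM$.

In the sector $\{|x_1|<x_2\}\cap\Omega$ we have $\phi^0=x_2^s$. There, in the sense of quadratic forms,

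$$\sigma\ge C^{-1}|x|^{q-2}I,\qquad-\frac C{|x|}\,\sigma\le\partial_i\sigma\le\frac C{|x|}\,\sigma .$$

It follows that $|\sigma^{-1}|\le C|x|^{2-q}$ and $|\nabla\sigma^{-1}|\le C|x|^{1-q}$.

Let $\chi\ge0$ be a non-zero smooth function on the unit circle, with compact support in the open sector. Put

$$J=\chi(x/|x|)\,\frac x{|x|^2},$$

and let $u=\sigma^{-1}J$ in the sector and $u=0$ elsewhere. Then $u$ is smooth off $0$ and $|Du|\le C|x|^{-q}$, so $u\in W^{1,1}$. Off the origin, $\sigma:Eu=\operatorname{div}J=0$, that is, $PEu=0$. The flux is $\Lambda=\int\chi>0$, and Proposition 2 applies. ∎

**Example 2** ($d=2$). Put $\kappa=1-\alpha/2$. Since $\kappa>3/5$, we can choose $s$ with

$$\frac{3-\kappa}2<s<2\kappa .$$

Let $\phi$ be given by Lemma A2(3), and define $\sigma$ by (5.1). The functions $m=-\phi_{22}$ and $n=\phi_{11}$ are positive, are even in $x_1$, and satisfy $m_{11}+n_{22}=0$.

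The quotient $b=n/m$ has degree $2-2\kappa=\alpha$. By Lemma A2(1) it belongs to $\mathcal C^{0,\alpha}(\bar\Omega)$, with $b(0)=0$. We take

$$V(x)=\{z\in\mathbb M\mid b(x)z_{11}+z_{22}=0\}.$$

Then $Q\sigma=0$.

(a) We construct a positive function $w$ of degree $\gamma=1+\kappa-s$ such that

$$m\,w_{11}+n\,w_{22}=0\quad\text{off }0.\tag{5.2}$$

Note that $\gamma>1-\kappa>0$. Such a $w$ is an anisotropic analogue of the singular solutions of Gilbarg and Serrin [7].

Consider the vector fields and the function

$$Z=\kappa x_1\partial_1+x_2\partial_2,\qquad Y=x_2m\,\partial_1-\kappa x_1n\,\partial_2,\qquad\ell=x_2m_1-\kappa x_1n_2 .$$

The fields are independent off $0$, because $x_2^2m+\kappa^2x_1^2n>0$. Define a $1$-form $\omega$ by $\omega(Z)=\gamma$ and $\omega(Y)=\ell$.

The field $Y$ and the function $\ell$ have the same homogeneity $s-1-\kappa$. So $\omega$ is invariant under the dilations, which are generated by $Z$. As $\omega(Z)$ is constant, Cartan's formula gives $d\omega(Z,\cdot)=0$, hence $d\omega=0$.

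The reflection $x_1\mapsto-x_1$ preserves $Z$ and changes the signs of $Y$ and $\ell$. It therefore preserves $\omega$. Since it reverses orientation, the period of $\omega$ around $0$ vanishes. Thus $\omega=d\log w$, where $w>0$ has degree $\gamma$ and $Yw=\ell w$.

The last equation says that the field

$$J=(mw_1-m_1w,\ nw_2-n_2w)$$

is of the form $\mu Z$. The function $\mu$ has degree $-1-\kappa$, so $\operatorname{div}J=Z\mu+(1+\kappa)\mu=0$. Since $m_{11}+n_{22}=0$, this is (5.2).

(b) Put $u=(-w_1,w_2)$. By (5.2),

$$Eu=\operatorname{diag}(-w_{11},w_{22})=w_{22}\operatorname{diag}(b,1),$$

so $PEu=0$. We have $|Du|\le C\varrho^{\gamma-2}$ with $\gamma-2>-1-\kappa$, so $u\in W^{1,1}$. Finally

$$\sigma u\cdot\nabla w=m\,w_1^2+n\,w_2^2>0 .$$

Taking for $\eta$ a non-increasing function of $w$, we get $\Lambda>0$. Proposition 2 applies. ∎

**Example 3** ($N\ge3$). Fix $\beta$ with $N/2<\beta<N-1$. Write $x=(y,x_N)$ with $y\in\mathbb R^n$, $n=N-1$, and put

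$$z=x_N+\tfrac12|y|^2,\qquad a=\nabla z=(y,1),\qquad\Pi=Da=\operatorname{diag}(1,\dots,1,0),$$

$$X=\big(y,\ x_N-\tfrac12|y|^2\big),\qquad r=(|y|^2+z^2)^{1/2}.$$

In the coordinates $(y,z)$, $X$ is the Euler field. Thus $X\cdot\nabla r=r$ and $\operatorname{div}X=N$. In $\Omega$, $r$ is comparable to $|x|$. We take

$$V(x)=\{\sigma\in\mathbb M\mid\beta\,\sigma a(x)=(\sigma:\Pi)\,X(x)\}.$$

The map $\sigma\mapsto\beta\sigma a-(\sigma:\Pi)X$ has polynomial coefficients. It is onto $\mathbb R^N$ for every $x$, as one sees on the matrices whose upper $n\times n$ block vanishes. So $d=N(N-1)/2$ and $P$ is real analytic.

(a) *The displacement.* Let $u=r^{-\beta}a$. Since $\beta+1<N$, $u\in W^{1,1}$. For every $\sigma\in V(x)$,

$$\sigma:Eu=\sigma a\cdot\nabla r^{-\beta}+r^{-\beta}\,\sigma:\Pi=(\sigma:\Pi)\big(\beta^{-1}X\cdot\nabla r^{-\beta}+r^{-\beta}\big)=0 .$$

Hence $PEu=0$.

(b) *The stress.* In the coordinates $(y,z)$ put

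$$m=r^{\beta-N},\qquad\tilde m=m-\beta^{-1}|y|^2\partial_zm,\qquad A(y,z)=\int_0^1t^{n-1}\tilde m(ty,z)\,dt .$$

Since $r(ty,z)\ge t\,r(y,z)$, the integrand is bounded in $\Omega$ by $Ct^{\beta-2}r^{\beta-N}$. As $\beta>1$, it follows that $|A|\le Cr^{\beta-N}$ and that $A$ is continuous off $0$. For $z\ne0$, $A$ is smooth and radial in $y$, and

$$y\cdot\nabla_yA+nA=\tilde m .\tag{5.3}$$

In particular $A=m/n$ on $\{y=0\}$.

With $\hat y=y/|y|$, let the upper $n\times n$ block of $\sigma$ be

$$\Sigma=A\,\hat y\otimes\hat y+\frac{m-A}{n-1}\,(I-\hat y\otimes\hat y).$$

Define the last row and column by $\beta\sigma a=mX$. Since $\sigma:\Pi=\operatorname{tr}\Sigma=m$, we have $Q\sigma=0$. The field $\sigma$ is continuous off $0$, and $|\sigma|\le Cr^{\beta-N}$. This bound is square integrable because $\beta>N/2$.

(c) *Equilibrium.* Suppose $y\neq0$ and $z\ne0$. We have $\partial/\partial x_i=\partial_{y_i}+y_i\partial_z$ for $i\le n$, and $\partial/\partial x_N=\partial_z$. So the first $n$ components of $\operatorname{div}\sigma$ form the vector

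$$\operatorname{div}_y\Sigma+\beta^{-1}(\partial_zm)\,y=\big(y\cdot\nabla_yA+nA-\tilde m\big)\frac y{|y|^2},$$

which vanishes by (5.3). Moreover

$$(\operatorname{div}\sigma)\cdot a=\operatorname{div}(\sigma a)-\sigma:\Pi=\beta^{-1}\operatorname{div}(mX)-m=0,$$

so the last component vanishes too.

By the continuity of $\sigma$, the equation $\operatorname{div}\sigma=0$ holds in the sense of distributions across the paraboloid $\{z=0\}$ and the line $\{y=0\}$, away from $0$. It holds across $0$ because $|\sigma|=o(|x|^{1-N})$.

Finally $\sigma u\cdot\nabla r=\beta^{-1}r^{1-N}>0$. Hence $\Lambda>0$, and Proposition 2 applies. ∎

## APPENDIX

**Lemma A1.** *Let $P$ be a bounded matrix field on $\mathbb R^2$ with $[P]_\alpha<\infty$, where $0<\alpha<1$. Let $g$ be a bounded measure or an $L^2$ function. For $0<\varepsilon\le1$ and $1\le r\le\infty$,*

$$\|P(\rho_\varepsilon*g)-\rho_\varepsilon*(Pg)\|_r\le C[P]_\alpha\sum_{j\ge0}\min\{\varepsilon,2^{-j}\}^\alpha\,\|A_\varepsilon\Delta_jg\|_r .$$

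*Proof.* Suppose $[P]_\alpha=1$, and put $\Psi_x(x')=\rho_\varepsilon(x-x')\,(P(x)-P(x'))$. This function is supported in $\{|x'-x|\le\varepsilon\}$, and

$$|\Psi_x|\le C\varepsilon^{\alpha-2},\qquad[\Psi_x]_\alpha\le C\varepsilon^{-2}.$$

The value of the commutator at $x$ is $\langle g,\Psi_x\rangle=\sum_j\int\Psi_x\,\Delta_jg$.

If $2^j\varepsilon\le1$, the $j$th term is at most $C\varepsilon^\alpha A_\varepsilon\Delta_jg(x)$.

If $2^j\varepsilon>1$, write $\Delta_jg=\tilde k_j*\Delta_jg$, where $\tilde k_j=2^{2j}\tilde k(2^j\cdot)$ and $\tilde k$ is an even Schwartz function with integral $0$. Then

$$|\tilde k_j*\Psi_x(x')|\le C\,2^{-j\alpha}\,\omega_\varepsilon(x-x'),\qquad\omega_\varepsilon(x)=\varepsilon^{-2}(1+|x|/\varepsilon)^{-3}.$$

For $|x-x'|\le2\varepsilon$ this follows from the Hölder bound. Elsewhere it follows from $\|\Psi_x\|_1\le C\varepsilon^\alpha$ and $|\tilde k_j(x)|\le C2^{-j}|x|^{-3}$. So the $j$th term is at most $C2^{-j\alpha}(\omega_\varepsilon*|\Delta_jg|)(x)$.

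Finally $\omega_\varepsilon\le CA_\varepsilon\omega_\varepsilon$, whence $\omega_\varepsilon*|G|\le C\,\omega_\varepsilon*A_\varepsilon G$ for every $G$. Young's inequality concludes the proof. ∎

**Lemma A2.** *We use the notation of Section 5.*

1. *If $b$ is smooth off $0$, $b(0)=0$, and $|b|\le C\varrho^\alpha$ and $|\nabla b|\le C\varrho^{\alpha-1}$ on the closed unit disc, then $b$ is of class $\mathcal C^{0,\alpha}$ there.*
2. *If $1<s<2$, there is a function $\phi^0$ of degree $s$ with $\phi^0_{22}>0$ off $0$, and $\phi^0=|x_2|^s$ for $|x_2|\ge|x_1|^{1/\kappa}$.*
3. *If $1<s<2\kappa$, there is a function $\phi$ of degree $s$, even in each variable, with $\phi_{11}>0>\phi_{22}$ off $0$.*

*Proof.* (1) The gauge $\varrho$ is Lipschitz on the disc. Suppose $\varrho(x)\ge\varrho(x')$. If $|x-x'|$ is less than a small multiple of $\varrho(x)$, then $\varrho\ge\varrho(x)/2$ on the segment $[x,x']$, and we use the bound on $\nabla b$. Otherwise we use the bound on $b$.

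(2) For $1<a<2$ there is a smooth even function $G_a$ with $G_a''>0$ and $G_a(t)=|t|^a$ for $|t|\ge1$. To obtain it, extend $a(a-1)|t|^{a-2}$ from $\{|t|\ge1\}$ to a smooth positive even function with integral $a$ over $[0,1]$, and integrate twice.

For $0<\varepsilon\le1$ put

$$\phi^{0,\varepsilon}=\big(\varepsilon|x_1|^{1/\kappa}\big)^s\,G_s\Big(\frac{x_2}{\varepsilon|x_1|^{1/\kappa}}\Big).$$

This function equals $|x_2|^s$ outside the region $\Gamma_0=\{|x_2|\le\varepsilon|x_1|^{1/\kappa}\}$, and is extended by that value to $\{x_1=0\}$. It has degree $s$, and $\phi^{0,\varepsilon}_{22}>0$. Take $\phi^0=\phi^{0,1}$.

(3) Let $a=s/\kappa\in\,]1,2[$, and put in the same way

$$\phi^{1,\varepsilon}=\big(\varepsilon|x_2|^\kappa\big)^a\,G_a\Big(\frac{x_1}{\varepsilon|x_2|^\kappa}\Big).$$

This function has degree $s$, satisfies $\phi^{1,\varepsilon}_{11}>0$, and equals $|x_1|^a$ outside $\Gamma_1=\{|x_1|\le\varepsilon|x_2|^\kappa\}$. For $\varepsilon<1$ the regions $\Gamma_0$ and $\Gamma_1$ meet only at $0$.

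Let $\phi=\phi^{1,\varepsilon}-\phi^{0,\varepsilon}$. Outside $\Gamma_0$ we have $\phi_{11}=\phi_{11}^{1,\varepsilon}>0$. On $\Gamma_0\cap\{|x_1|=1\}$ we have $\phi_{11}=a(a-1)-O(\varepsilon^s)$, because $\phi^{0,\varepsilon}(x)=\varepsilon^s\phi^0(x_1,x_2/\varepsilon)$. By homogeneity, $\phi_{11}>0$ off $0$ when $\varepsilon$ is small. Exchanging the roles of the two variables gives $\phi_{22}<0$. ∎
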